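# Strong Approximation and Confidence Bands for the Conditional Variance in Regression Models with Long Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the kernel estimator of the conditional variance in a linear regression whose errors and predictors are independent of each other and may both have long memory. We assume polynomially decaying covariances, smooth conditional densities of the predictors, and moment and bandwidth conditions. We show that, apart from its bias, the estimation error is uniformly close to a scaled Gaussian process, independent of the errors, plus an explicit long memory drift. For linear errors, and for other errors whose block means have a suitable scaling limit, we deduce the limits of the pointwise error and of the maximal deviation for small, critical and large undersmoothing bandwidths. We also construct a confidence band that is asymptotically exact in all three cases and requires no knowledge of the memory parameters.

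## 1 Introduction

Suppose that we observe
$$Y_i=\beta_0+\beta_1X_i+\sigma(X_i)\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
where the stationary sequences $(X_i)$ and $(\varepsilon_i)$ are independent of each other. With least squares residuals $\hat e_i$, a kernel $K$ and a bandwidth $h$, put
$$\hat\sigma^2(x)=\frac1{nh\hat f(x)}\sum_{i=1}^n\hat e_i^2K\Big(\frac{x-X_i}h\Big),\qquad \hat f(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big).\tag{1.2}$$

Guo and Koul (2008) obtained large bandwidth limits for a variant of (1.2) with Gaussian predictors. Kulik and Wichelhaus (2012), referred to below as KW, proved a dichotomy at a fixed point $x$. Their Theorem 3.6 concerns i.i.d. predictors and linear errors with covariances of order $k^{-\alpha}$. The limit is normal if $hn^{1-2\alpha}\to0$, and combines Rosenblatt and chi-square variables if $hn^{1-2\alpha}\to\infty$. Their Section 3.3 leaves open how to estimate quantiles in the second case. Kulik and Wichelhaus (2011) treat a nonparametric mean with long memory errors and predictors.

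Maximal deviations of conditional variance estimators were studied by Zhao and Wu (2008) and Liu and Wu (2010). These papers allow a nonparametric mean and long memory predictors, but their errors are i.i.d. Liu and Wu also found a small and large bandwidth dichotomy for the maximal deviation of a density estimator. We know of no uniform distribution theory for (1.2) under long memory errors.

This paper supplies one, and improves Theorem 3.6 of KW in three ways.

- Section 3.1 extends it to dependent predictors, nonlinear errors and critical bandwidths. It also restores a term missing from the large bandwidth limit.
- Section 3.2 contains the main result, a strong approximation of the whole curve $\hat\sigma^2$. It needs more than four moments of the errors and a corresponding lower bound on $h$, but no relation between $h$ and the memory parameters. For undersmoothing bandwidths and errors with a scaling limit, it gives the law of the maximal deviation. The transition occurs when $hn^{1-2\alpha}$ is of order $1/\log n$, earlier than at a fixed point.
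- Under the same conditions, Section 3.3 settles the quantile problem of KW, both at a point and uniformly. The user does not have to decide which regime applies.

The main tool is a coupling that generates the predictors by rejection sampling, with each acceptance decision made by a Brownian motion. It works conditionally on the errors, so their memory does not obstruct it. The idea of attaching separate Brownian motions to small intervals of the design space is taken from Neumann and Kreiss (1998), who embedded the innovations of a weakly dependent autoregression. We also use the martingale decomposition of Wu and Mielniczuk (2002).

## 2 Preliminaries

### 2.1 Predictors and errors

Let $I$ be a compact interval of length $|I|>0$, contained in the interior of a compact interval $J$. We write $\|\cdot\|$ for the supremum norm on $I$. Let $\mathbb H$ be the Sobolev space of functions on $J$ with two square integrable derivatives. Thus $\sup_J(|g|+|g'|)\le C\|g\|_{\mathbb H}$.

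We assume that $X_i$ is a fixed measurable function of $(\zeta_i,\zeta_{i-1},\dots)$. Here $(\zeta_i)_{i\in\mathbb Z}$ is a stationary ergodic sequence of random vectors, independent of $\mathcal E=\sigma(\varepsilon_i,i\in\mathbb Z)$. Put $\mathcal X_i=\sigma(\zeta_j,j\le i)$.

A square integrable stationary sequence $(A_i)$ in a Hilbert space *decorrelates* if $\mathrm E\langle A_0-\mathrm EA_0,A_k-\mathrm EA_k\rangle=O(k^{-\theta})$ for some $\theta>0$, however small.

**(P)** $\mathrm EX_1^2<\infty$. Given $\mathcal X_{i-1}$, the law of $X_i$ has on $J$ a density $f_i\in\mathbb H$, and $(f_i)$ decorrelates in $\mathbb H$. For $g(y)=\sigma(y)$ and $g(y)=y\sigma(y)$, we have $\mathrm Eg^2(X_1)<\infty$ and the sequence $\mathrm E[g(X_i)|\mathcal X_{i-1}]$ decorrelates.

**(P+)** Condition (P) holds, and its last sentence also holds for $g(y)=y$ and $g(y)=y^2$.

Put $\xi_i=\varepsilon_i^2-1$. For a block length $m$, let $\langle u\rangle_k$ be the mean of $u_i$ over $(k-1)m<i\le km$, and let
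$$V_{m,k}=\big(\langle\xi\rangle_k,\ \langle\varepsilon\rangle_k^2\big).$$

**(E)** The errors are stationary and ergodic, $\mathrm E\varepsilon_1=\mathrm E\xi_1=0$, and $v=\mathrm E\xi_1^2\in(0,\infty)$. For some $\alpha\in(0,1/2]$,
$$\mathrm E\varepsilon_0\varepsilon_k=O(k^{-\alpha}),\qquad \mathrm E\xi_0\xi_k=O(k^{-2\alpha}).$$

**(L)** We have $\alpha<1/2$. As $m\to\infty$, the finite dimensional distributions of $(m^\alpha V_{m,k})_{k\ge1}$ converge to those of a stationary ergodic sequence. Its first term $V=(V',V'')$ is such that the conditional law of $V'$ given $V''$ almost surely has no atoms.

The value $\alpha=1/2$ covers all errors with weaker memory, including i.i.d. errors. Write $\bar u=n^{-1}\sum_{i\le n}u_i$. Condition (E) gives
$$\mathrm E\bar\varepsilon^2\le Cn^{-\alpha},\qquad \mathrm E\bar\xi^2\le C(n^{-2\alpha}+n^{-1}\log n).\tag{2.1}$$

The Appendix verifies the predictor conditions for i.i.d., linear and EGARCH sequences, under smoothness and moment assumptions. It also shows that every long memory linear error sequence of KW satisfies (E), together with either $\alpha=1/2$ or (L). The same holds for a class of stochastic volatility errors.

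### 2.2 Assumptions on the kernel, functions and bandwidths

The kernel is a symmetric Lipschitz probability density supported in $[-1,1]$. Put
$$\kappa=\int K^2,\qquad \mu_2=\int t^2K(t)\,dt,\qquad \lambda_K=\kappa^{-1}\int(K')^2.$$
The bandwidth is deterministic.

**(D1)** $f=\mathrm Ef_1$ is positive on $J$, $\sigma$ is positive, and $\sigma\in C^2(J)$.

**(D2)** $nh\to\infty$ and $h=O(n^{-c})$ for some $c>0$.

**(D3)** $\mathrm E|\varepsilon_1|^p<\infty$ and $nh\ge n^{4/p+c}$ for some $p>4$ and $c>0$.

### 2.3 Extremes of Gaussian processes

For a two-sided Brownian motion $W$, let
$$G(t)=\kappa^{-1/2}\int K(t-s)\,dW(s).$$
This stationary process has covariance $1-\lambda_Kt^2/2+o(t^2)$ near zero, and zero for $|t|\ge2$.

We use the following classical result (Leadbetter, Lindgren and Rootzén (1983, Section 11.1); see also Bickel and Rosenblatt (1973)). If $T,u_1,u_2\to\infty$ and $T\sqrt{\lambda_K}(2\pi)^{-1}e^{-u_j^2/2}\to\tau_j\in[0,\infty)$ for $j=1,2$, then
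$$\mathrm P\big(-u_1<G(t)\le u_2\text{ for all }t\in[0,T]\big)\to e^{-\tau_1-\tau_2}.\tag{2.2}$$

## 3 Results

Let $\ell(X_1)$ be the best linear predictor of $\sigma(X_1)$, so that
$$\ell(x)=\mathrm E\sigma(X_1)+\frac{\mathrm{Cov}(X_1,\sigma(X_1))}{\mathrm{Var}X_1}(x-\mathrm EX_1).$$
Define
$$q=\frac{\ell^2}{\sigma^2}-\frac{2\ell}\sigma,\qquad B=\frac{\mu_2}{\sigma^2}\Big(\frac{(\sigma^2)''}2+\frac{(\sigma^2)'f'}f\Big),\qquad D_n(x)=\bar\xi+q(x)\bar\varepsilon^2.$$
Under (L), $n^\alpha D_n$ converges in distribution in $C(I)$ to $D=V'+qV''$. Finally, put
$$r_n=(nh)^{-1/2},\qquad \omega_n=r_n+n^{-\alpha},\qquad v_n=n^{-1}\sum_{i=1}^n\xi_i^2.$$

### 3.1 Conditional variance: pointwise behaviour

**Theorem 3.1.** *Assume* (P), (E), (D1) *and* (D2)*, and let $x\in I$. Then*
$$\frac{\hat\sigma^2(x)}{\sigma^2(x)}-1=h^2B(x)+\sqrt{\frac{\kappa v}{nhf(x)}}\,\mathcal Z_n+D_n(x)+o_P(h^2+\omega_n),\tag{3.1}$$
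*where the conditional law of $\mathcal Z_n$ given $\mathcal E$ converges almost surely to $\mathcal N(0,1)$. If also $nh^5\to0$, the left-hand side $R_n$ of* (3.1) *has the following limits.*

- *If $hn^{1-2\alpha}\to0$, then $\sqrt{nh}\,R_n\xrightarrow d\mathcal N(0,\kappa v/f(x))$.*
- *If* (L) *holds and $hn^{1-2\alpha}\to\lambda\in(0,\infty)$, then $\sqrt{nh}\,R_n\xrightarrow d\mathcal N(0,\kappa v/f(x))+\sqrt\lambda\,D(x)$, with independent summands.*
- *If* (L) *holds and $hn^{1-2\alpha}\to\infty$, then $n^\alpha R_n\xrightarrow dD(x)$.*

The proof uses only boundedness of $K$ in place of the Lipschitz condition. For the conditional mean, a convolution limit at the critical bandwidth was found by Csörgő and Mielniczuk (2000).

**Remark 3.2.** For linear errors, $V'$ is a Rosenblatt variable and $V''$ is a multiple of a chi-square variable. Formula (3.4) of KW, where $\mathrm{Var}X_1=1$ and $\mu=\mathrm EX_1$, lacks the term
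$$2\,\mathrm E[\sigma(X_1)]\,\mathrm E[\sigma(X_1)(X_1-\mu)]\,(x-\mu)\,V''$$
of $\sigma^2(x)D(x)$. The term comes from $B_3$ in the proof of their Lemma 5.4. The kernel average there converges to $(x-\mu)f(x)$ and cannot be neglected. The full square $\ell^2$ does appear in Guo and Koul (2008, Theorem 3.1(b)).

### 3.2 Conditional variance: uniform behaviour

**Theorem 3.3.** *Assume* (P+), (E) *and* (D1)–(D3)*. On an extension of the probability space there are copies $G_n$ of $G$, each independent of $\mathcal E$, such that for some $\delta>0$,*
$$\sup_{x\in I}\left|\frac{\hat\sigma^2(x)}{\sigma^2(x)}-1-h^2B(x)-\sqrt{\frac{\kappa v_n}{nhf(x)}}\,G_n\Big(\frac xh\Big)-D_n(x)\right|=O_P(n^{-\delta}\omega_n)+o_P(h^2).\tag{3.2}$$

**Remark 3.4.** For $p\ge5$, the exponent $4/p$ in (D3) cannot be lowered. Let $nh=n^a$ with $0<a<4/p$, and choose $p'>p$ with $a<4/p'$. Take $\sigma\equiv1$, $K(0)>0$, i.i.d. predictors, and i.i.d. errors with $\mathrm P(|\varepsilon_1|>t)\sim Ct^{-p'}$. Then (3.2) would give $\|\hat\sigma^2-1\|=O_P(r_n\sqrt{\log n})$.

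Let $i^*$ maximize $|\varepsilon_i|$. With probability $\mathrm P(X_1\in I)>0$ we have $X_{i^*}\in I$. At $x=X_{i^*}$, observation $i^*$ contributes a term of order $n^{2/p'}/(nh)=r_nn^{2/p'-a/2}$ to $\hat\sigma^2(x)-1$. The other observations contribute $O_P(r_n)$, by Chebyshev's inequality conditionally on $\mathcal E$ and $X_{i^*}$. Hence (3.2) fails.

To studentize, put $\mathbb I_i=1_I(X_i)$ and $\hat P=n^{-1}\sum_i\mathbb I_i$. For $X_i\in I$ let $\hat\varepsilon_i=\hat e_i/\hat\sigma(X_i)$. Define
$$\hat v=\frac1{n\hat P}\sum_{i=1}^n\mathbb I_i(\hat\varepsilon_i^2-1)^2,\qquad T_n(x)=\sqrt{\frac{nh\hat f(x)}{\kappa\hat v}}\Big(\frac{\hat\sigma^2(x)}{\sigma^2(x)}-1\Big),$$
and
$$a_n=\Big(2\log\frac{|I|\sqrt{\lambda_K}}{\pi h}\Big)^{1/2},\qquad \mathcal M_n=a_n(\|T_n\|-a_n),\qquad t_n=a_n\sqrt{hn^{1-2\alpha}}.$$
Statistics may be defined arbitrarily when a denominator vanishes, an event whose probability tends to zero. Let
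$$\Theta=\sqrt{f/(\kappa v)}\,D,\qquad \Psi(g)=\log\Big(\frac1{|I|}\int_I\cosh g(x)\,dx\Big).$$
Let $\Gamma$ be independent of $\Theta$, with distribution function $\exp(-e^{-y})$.

**Theorem 3.5.** *Assume the conditions of Theorem 3.3 and $nh^5\log n\to0$.*

- *If $t_n\to0$, then $\mathcal M_n\xrightarrow d\Gamma$.*
- *If* (L) *holds and $t_n\to t\in(0,\infty)$, then $\mathcal M_n\xrightarrow d\Gamma+\Psi(t\Theta)$.*
- *If* (L) *holds and $t_n\to\infty$, then $\mathcal M_n/t_n\xrightarrow d\|\Theta\|$.*

**Remark 3.6.** KW recommend checking $hn^{1-2\alpha}\to0$ before using their pointwise normal limit. This check does not suffice for bands. Assume (L), and suppose that $hn^{1-2\alpha}\to0$ but $hn^{1-2\alpha}\log n\to\infty$. This is compatible with our conditions when $2/p<\alpha<2/5$. Then $T_n(x)$ is asymptotically standard normal for every $x$, while the coverage of a band based on Gumbel quantiles tends to zero.

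### 3.3 Confidence intervals and bands

We estimate the law of the drift from short blocks and rescale it to length $n$. Estimating an unknown rate from two block lengths follows Hall, Jing and Lahiri (1998) and Bertail, Politis and Romano (1999). Write $\mathrm{Av}_k$ for the average over $k\le\lfloor n/m\rfloor$.

- Fit a least squares line to all the points $(X_i,|\hat e_i|)$, and divide it by $(n\hat P)^{-1}\sum_i\mathbb I_i|\hat\varepsilon_i|$. Call the result $\hat\ell$, and put $\hat q=\hat\ell^2/\hat\sigma^2-2\hat\ell/\hat\sigma$.
- For a block length $m$, put
$$\hat V_{m,k}=(\hat V'_{m,k},\hat V''_{m,k})=\Big(\frac{\langle\mathbb I(\hat\varepsilon^2-1)\rangle_k}{\hat P},\ \frac{\langle\mathbb I\hat\varepsilon\rangle_k^2}{\hat P^2}\Big),\qquad \hat s_m=m^{-1/2}+\big(\mathrm{Av}_k|\hat V_{m,k}|^{1/2}\big)^2.$$
- Take $m=\lfloor(nh)^{1/3}\rfloor$ and $m'=\lfloor(nh)^{1/6}\rfloor$, and set
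$$\hat\tau=\Big(\frac{\hat s_m}{\hat s_{m'}}\Big)^{\log(n/m)/\log(m/m')},\qquad \hat g_k=\hat\tau\sqrt{\frac{nh\hat f}{\kappa\hat v}}\,\big(\hat V'_{m,k}+\hat q\,\hat V''_{m,k}\big).$$
- With $\Phi$ the standard normal distribution function, put
$$\hat F_x(y)=\mathrm{Av}_k\,\Phi(y-\hat g_k(x)),\qquad \hat F(y)=\mathrm{Av}_k\exp\big(-e^{\Psi(a_n\hat g_k)-y}\big).$$

**Theorem 3.7.** *Assume* (P+), (E), (D1)–(D3) *and $nh^5\log n\to0$. Suppose that $\alpha=1/2$ or that* (L) *holds. Then $\hat F(\mathcal M_n)$, and $\hat F_x(T_n(x))$ for each $x\in I$, converge in distribution to the uniform law on $(0,1)$. In particular, for $\gamma\in(0,1)$ and*
$$\hat w(x)=\Big(a_n+\frac{\hat F^{-1}(1-\gamma)}{a_n}\Big)\sqrt{\frac{\kappa\hat v}{nh\hat f(x)}},$$
*we have*
$$\mathrm P\Big(\Big|\frac{\hat\sigma^2(x)}{\sigma^2(x)}-1\Big|\le\hat w(x)\text{ for all }x\in I\Big)\to1-\gamma.$$

The procedure uses neither $\alpha$ nor the form of the law of $V$, and $t_n$ need not converge. The coverage statement is for each fixed model. We make no claim that the width is optimal.

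## 4 Proofs

The constants $C$ and $\delta>0$ may change from line to line. We may take a common $\theta\le1/4$ in all decorrelation assumptions. The notation $A_n\prec x_n$ means that $A_n=O_P(n^\epsilon x_n)$ for every $\epsilon>0$.

Put $\mathrm E_{i-1}=\mathrm E[\,\cdot\,|\mathcal E\vee\mathcal X_{i-1}]$ and $L_i=1+\sup_Jf_i$. By independence,
$$\sum_{i\le n}u_i^2L_i^2=O_P(n),\qquad u\in\{1,\varepsilon,\xi\}.\tag{4.1}$$
Under (D3), these three sequences also satisfy $u_*:=\max_{i\le n}|u_i|=O_P(n^{2/p})$.

### 4.1 Bounds for weighted sums

**Lemma 4.1.** *Assume* (P) *and* (E)*. Let $A_i$ be $f_i$, $\mathbb I_i$, or $g(X_i)$ with $g$ as in* (P)*, or as in* (P+) *if that is assumed. Let $Q_u$ be the Hilbert norm of $n^{-1}\sum_iu_i(A_i-\mathrm EA_i)$. Then*
$$\mathrm EQ_1^2+\mathrm EQ_{|\varepsilon|}^2\le Cn^{-\theta},\qquad \mathrm EQ_\varepsilon^2\le Cn^{-\alpha-\theta},\qquad \mathrm EQ_\xi^2\le C(n^{-2\alpha-\theta}+n^{-1})\log n.$$
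*Moreover, $\mathrm E[Q_{\xi^2}^2|\mathcal E]\to0$ almost surely, and $Q_{\xi^2}=O_P(n^{-\delta})$ under* (D3).

*Proof.* In the scalar cases, split $A_i-\mathrm EA_i$ into a martingale difference and a centered conditional mean. Both parts decorrelate; for $\mathbb I_i$ the conditional mean is $\int_If_i$. By independence, in all cases,
$$\mathrm EQ_u^2\le Cn^{-2}\sum_{i,j}|\mathrm Eu_iu_j|(1+|i-j|)^{-\theta}.$$
This gives the first three bounds.

For $u=\xi^2$, argue conditionally on $\mathcal E$ and split the sum at $|i-j|=L$. We obtain
$$\mathrm E[Q_{\xi^2}^2|\mathcal E]\le C\big(Lv_n\xi_*^2/n+L^{-\theta}v_n^2\big).$$
Almost surely $v_n\to v$ and $\xi_*^2/n\to0$, so we let $n\to\infty$ and then $L\to\infty$. Under (D3), take $L=n^{(1-4/p)/2}$. □

**Lemma 4.2.** (a) *For each $j\le n^C$, let $(w_{ij})_{i\le n}$ be martingale differences for a filtration $(\mathcal F_i)$. Suppose that, for a deterministic $x_n>0$ and every integer $s\ge2$,*
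$$\max_j\sum_i\mathrm E[|w_{ij}|^s|\mathcal F_{i-1}]=O_P(x_n^s).$$
*Then $\max_j|\sum_iw_{ij}|\prec x_n$.*

(b) *Assume the conditions of Theorem 3.3. Let $k_x$, $x\in I$, be deterministic functions with $|k_x|\le C1_{[x-2h,x+2h]}$ and $|k_x-k_{x'}|\le Cn^2|x-x'|$. Then, for $u\in\{1,\varepsilon,\xi\}$,*
$$\sup_{x\in I}\Big|\sum_iu_i\{k_x(X_i)-\mathrm E_{i-1}k_x(X_i)\}\Big|\prec\sqrt{nh}.$$

*Proof.* (a) Fix $s$ and $A$. Stop the $j$th martingale just before its sum of conditional second moments exceeds $(Ax_n)^2$ or its sum of conditional $s$th moments exceeds $(Ax_n)^s$. For large $A$, the probability that any martingale is stopped is arbitrarily small. By Rosenthal's inequality (Hall and Heyde (1980, Theorem 2.12)), each stopped sum has $s$th absolute moment at most $C_s(Ax_n)^s$. Apply Markov's inequality and a union bound, with $s\epsilon>C$.

(b) For all $x$ at once, the sum of conditional $s$th moments is at most
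$$C_sh\,u_*^{s-2}\sum_iu_i^2L_i=O_P((nh)^{s/2}).$$
Apply (a) on a grid of mesh $n^{-3}$. Passing to the grid changes the sum by at most $Cn^{-1}\sum_i|u_i|=O_P(1)$. □

### 4.2 Decomposition of the estimator

For $s=0,1,2$, let $K_s(t)=t^sK(t)$ and $\bar f_u=n^{-1}\sum_iu_if_i$. Define the martingale part $N_{u,s}$ by
$$S_{u,s}(x):=\frac1{nh}\sum_iu_iK_s\Big(\frac{X_i-x}h\Big)=N_{u,s}(x)+\int K_s(t)\bar f_u(x+ht)\,dt.$$
From now on $Q_u=\|\bar f_u-\bar uf\|_{\mathbb H}$. Since $f\in C^1(J)$ and $\int K_1=0$, uniformly on $I$,
$$\begin{aligned}S_{u,s}&=N_{u,s}+\bar uf\textstyle\int K_s+O(h|\bar u|+Q_u),\qquad s=0,2,\\ S_{u,1}&=N_{u,1}+h\mu_2\bar uf'+o(h)|\bar u|+O(hQ_u).\end{aligned}\tag{4.2}$$

Let $z(y)=(1,y)^\top$, $\Sigma_n=n^{-1}\sum_iz(X_i)z(X_i)^\top$ and $\Sigma=\mathrm E\Sigma_n$. The matrix $\Sigma$ is invertible. We have $|\Sigma_n-\Sigma|=o_P(1)$ by ergodicity, and $|\Sigma_n-\Sigma|=O_P(n^{-\theta/2})$ under (P+).

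**Lemma 4.3.** *Assume* (P), (E), (D1) *and* (D2)*. Let $I_0\subset I$, and suppose that*
$$N^*:=\max_{u\in\{1,\varepsilon,\xi\}}\ \max_{s\le2}\ \sup_{I_0}|N_{u,s}|=o_P(1).$$
*Put $\rho_n=N^*+h+|\Sigma_n-\Sigma|+n^{-\delta}$, with $\delta>0$ small enough. Then, uniformly on $I_0$, we have $\hat f-f=O_P(\rho_n)$ and*
$$\frac{\hat\sigma^2}{\sigma^2}-1=h^2B+\frac{N_{\xi,0}}f+D_n+O_P\big(\rho_n(N^*+\omega_n)\big)+o_P(h^2).$$

*Proof.* The claim for $\hat f=S_{1,0}$ follows from (4.2) and Lemma 4.1. Write $\hat e_i=\sigma(X_i)\varepsilon_i-\Delta(X_i)$, where
$$\Delta(y)=z(y)^\top\Sigma_n^{-1}\frac1n\sum_iz(X_i)\sigma(X_i)\varepsilon_i.$$
By Lemma 4.1, the last average is $\mathrm E[z(X_1)\sigma(X_1)]\bar\varepsilon+O_P(n^{-(\alpha+\theta)/2})$. Hence the coefficients of the line $\Delta$ are $O_P(n^{-\alpha/2})$, and on $J$
$$\Delta=\ell\bar\varepsilon+O_P(\rho_nn^{-\alpha/2}).$$

We have
$$\hat f(x)(\hat\sigma^2(x)-\sigma^2(x))=M_1+M_2-2M_3+M_4.$$
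Here $M_1,\dots,M_4$ are the sums, with weights $(nh)^{-1}K((x-X_i)/h)$, of
$$(\sigma^2(X_i)-\sigma^2(x))\varepsilon_i^2,\qquad \sigma^2(x)\xi_i,\qquad (\Delta\sigma)(X_i)\varepsilon_i,\qquad \Delta^2(X_i),$$
respectively. Note that $S_{\varepsilon^2,s}=S_{1,s}+S_{\xi,s}$ and $S_{|\varepsilon|,0}\le S_{1,0}+S_{\varepsilon^2,0}=O_P(1)$. By (2.1), (D2) and Lemma 4.1, $\bar\xi=O_P(\omega_n)$ and $Q_\xi=O_P(n^{-\delta}\omega_n)$. Taylor's formula and (4.2) now give
$$\begin{aligned}
M_1&=h(\sigma^2)'S_{\varepsilon^2,1}+\tfrac12h^2(\sigma^2)''S_{\varepsilon^2,2}+o_P(h^2)=h^2\sigma^2fB+O(hN^*)+o_P(h^2),\\
M_2&=\sigma^2(N_{\xi,0}+f\bar\xi)+O_P(\rho_n\omega_n),\\
M_3&=\Delta\sigma S_{\varepsilon,0}+h(\Delta\sigma)'S_{\varepsilon,1}+o_P(h^2)\\
&=\sigma\ell f\bar\varepsilon^2+O_P(n^{-\alpha/2}N^*+\rho_nn^{-\alpha})+o_P(h^2),\\
M_4&=\{\Delta^2+O_P(hn^{-\alpha})\}\hat f=\ell^2f\bar\varepsilon^2+O_P(\rho_nn^{-\alpha}).
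\end{aligned}$$
Combine these and divide by $\sigma^2\hat f$. □

### 4.3 Proof of Theorem 3.1

Orthogonality of martingale differences gives $\mathrm EN_{u,s}^2(x)\le Cr_n^2$ for $u\in\{1,\varepsilon,\xi\}$. Lemma 4.3 with $I_0=\{x\}$ therefore gives (3.1), with
$$\mathcal Z_n=\sqrt{nh/(\kappa vf(x))}\,N_{\xi,0}(x).$$

Condition on $\mathcal E$. The martingale $\sqrt{nh}\,N_{\xi,0}(x)$ has predictable variance
$$\int K^2(t)\bar f_{\xi^2}(x+ht)\,dt+O\Big(\frac hn\sum_i\xi_i^2L_i^2\Big).$$
By Lemma 4.1, for almost every error sequence this tends to $\kappa vf(x)$ in probability.

The $i$th difference is bounded by $Cr_n|\xi_i|$ and has second moment at most $C\xi_i^2/n$. The Lindeberg sum is thus at most $Cn^{-1}\sum_i\xi_i^21\{Cr_n|\xi_i|>\epsilon\}$, which tends to zero almost surely by the ergodic theorem. The martingale central limit theorem (Hall and Heyde (1980, Corollary 3.1)) proves the claim about $\mathcal Z_n$.

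Since $D_n$ is $\mathcal E$-measurable, the three limits follow from (2.1) and (L). □

### 4.4 Proof of Theorem 3.3

Lemma 4.2(b) gives $N^*\prec r_n$ for $I_0=I$, and so $\rho_n=O_P(n^{-\delta})$. By Lemma 4.3, it suffices to construct $G_n$ such that
$$\sup_{x\in I}\big|N_{\xi,0}(x)-r_n\sqrt{\kappa v_nf(x)}\,G_n(x/h)\big|=O_P(n^{-\delta}r_n).\tag{4.3}$$
We do this for a copy of the errors and predictors. The transfer theorem (Kallenberg (2002, Theorem 6.10)) then places $G_n$ on an extension of the original space.

*Step 1: construction.* Partition $J$ into intervals $J_1,\dots,J_d$, with midpoints $y_j$ and common length $b\asymp hn^{-\epsilon_0}$. The number $\epsilon_0\in(0,c/2]$, with $c$ from (D3), is fixed in Step 4. Put $J_0=\mathbb R\setminus J$.

Start with the errors, the past $(\zeta_i)_{i\le0}$, Brownian motions $W_1,\dots,W_d$ and a supply of auxiliary random variables, all independent. Suppose that $\zeta_1,\dots,\zeta_{i-1}$ have been generated. They determine
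$$p_{ij}=\mathrm P(X_i\in J_j|\mathcal X_{i-1}),\qquad 0\le j\le d,$$
and $p_{ij}\le bL_i$ for $j\ge1$. At stage $i$, repeat the following trial until a cell is accepted.

1. Choose $j$ uniformly from $\{0,\dots,d\}$.
2. If $j\ge1$ and $\xi_ip_{ij}(1-p_{ij})\ne0$, run $W_j$ from the time at which it was last stopped until its increment equals $\xi_i(1-p_{ij})$ or $-\xi_ip_{ij}$. Accept $j$ in the first case and reject it in the second.
3. Otherwise, accept $j$ with probability $p_{ij}$, using an auxiliary variable and no Brownian time.

Once $j$ is accepted, use a fresh auxiliary variable to draw $\zeta_i$ from its conditional law given its past and the event $X_i\in J_j$.

By the strong Markov property and induction over trials, the unused increments of $W_1,\dots,W_d$ are always independent Brownian motions, independent of everything generated so far. Let $\mathcal F_i$ record the errors and everything generated through stage $i$. Given $\mathcal F_{i-1}$, the trials at stage $i$ are i.i.d. up to the first acceptance, and a trial at $j$ succeeds with probability $p_{ij}$.

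Hence the number of trials is geometric with mean $d+1$, and the accepted cell is $j$ with probability $p_{ij}$. The errors and $(\zeta_i)_{i\le n}$ therefore have the required joint law.

*Step 2: the embedding identity.* Fix $j\ge1$. Let $R_{ij}$ be the number of trials at $j$ in stage $i$, and let $\tau_{ij}$ be the Brownian time they use. Wald's identity gives $\mathrm E[R_{ij}|\mathcal F_{i-1}]=1$. Given that a trial at $j$ takes place, another follows in the same stage with probability $(1-p_{ij})/(2-p_{ij})\le1/2$. Thus
$$\mathrm P(R_{ij}\ge r|\mathcal F_{i-1})\le2^{1-r}.\tag{4.4}$$

A trial at $j$ moves $W_j$ by $\xi_i(1\{\text{accept}\}-p_{ij})$, also in case 3. With $\mathcal T_j=\sum_i\tau_{ij}$, it follows that
$$\sum_i\xi_i\{1_{J_j}(X_i)-p_{ij}\}=W_j(\mathcal T_j)+\sum_i\xi_i(R_{ij}-1)p_{ij}.\tag{4.5}$$
The last sum is a martingale. By (4.4), its conditional $s$th moments add up to at most $C_s(b^2\sum_i\xi_i^2L_i^2)^{s/2}$. Lemma 4.2(a) and (4.1) give
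$$\max_{j\ge1}\Big|\sum_i\xi_i(R_{ij}-1)p_{ij}\Big|\prec b\sqrt n.\tag{4.6}$$

*Step 3: the clocks.* For $0<a<1$, the exit time of Brownian motion from $(-a,1-a)$ has mean $a(1-a)$. By the Burkholder–Davis–Gundy inequality, its $s$th moment is at most
$$C_s\{a(1-a)^{2s}+(1-a)a^{2s}\}\le2C_sa.$$
Whether the $r$th trial at $j$ takes place is decided before that trial is run. Scaling, (4.4) and Minkowski's inequality therefore yield
$$\mathrm E[\tau_{ij}|\mathcal F_{i-1}]=\xi_i^2p_{ij}(1-p_{ij}),\qquad \mathrm E[\tau_{ij}^s|\mathcal F_{i-1}]\le C_s\xi_i^{2s}p_{ij}.$$
By (D3), $\xi_*^2=O_P(nb\,n^{-c/2})$. Hence, for $s\ge2$,
$$\max_{j\ge1}\sum_i\mathrm E[\tau_{ij}^s|\mathcal F_{i-1}]\le C_sb\,\xi_*^{2s-2}\sum_i\xi_i^2L_i=O_P\big((nb\,n^{-c/4})^s\big).$$
Also, uniformly in $j\ge1$,
$$\sum_i\xi_i^2p_{ij}(1-p_{ij})=n\int_{J_j}\bar f_{\xi^2}+O_P(nb^2)=nb\{v_nf(y_j)+O_P(Q_{\xi^2}+h)\}.$$
Put $\mathcal T_j^0=nb\,v_nf(y_j)$. Lemmas 4.1 and 4.2(a) show that
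$$\max_j|\mathcal T_j-\mathcal T_j^0|=O_P(nb\,n^{-c_1}),$$
where $c_1>0$ does not depend on $\epsilon_0$.

The times $\mathcal T_j^0$ are $\mathcal E$-measurable, and so independent of the Brownian motions. Apply the reflection principle on intervals of length of order $nb\,n^{-c_1}$ around them, with a union bound over $j$. This gives
$$\max_j|W_j(\mathcal T_j)-W_j(\mathcal T_j^0)|\prec\sqrt{nb}\,n^{-c_1/2}.\tag{4.7}$$

*Step 4: smoothing.* Given $\mathcal E$, the variables $W_j(\mathcal T_j^0)/\sqrt{nv_nf(y_j)}$ are i.i.d. $\mathcal N(0,b)$; if $v_n=0$, use $W_j(b)$ instead. They are therefore independent of $\mathcal E$. Take them as the increments over the cells $J_j$ of a Brownian motion $W$. Complete $W$ with independent Brownian bridges and independent increments outside $J$. Then
$$G_n(t)=(\kappa h)^{-1/2}\int K(t-y/h)\,dW(y)$$
is a copy of $G$ that is independent of $\mathcal E$.

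Let $k_x(y)=K((x-y)/h)$. Let $\bar k_x$ equal $k_x(y_j)$ on $J_j$ for $j\ge1$, and zero on $J_0$. Lemma 4.2(b) applies to $(h/b)(k_x-\bar k_x)$. Thus replacing $k_x$ by $\bar k_x$ in $nhN_{\xi,0}(x)$ costs $\prec(b/h)\sqrt{nh}$, uniformly in $x$.

At most $Ch/b$ of the values $k_x(y_j)$ are nonzero. By (4.5)–(4.7),
$$\sup_{x\in I}\Big|nhN_{\xi,0}(x)-\sum_{j\ge1}k_x(y_j)W_j(\mathcal T_j^0)\Big|\prec\sqrt{nh}\Big(\frac bh+\sqrt{\frac hb}\,n^{-c_1/2}+\sqrt h\Big).$$
The sum over $j$ equals
$$\sqrt{nh\kappa v_nf(x)}\,G_n(x/h)+\sqrt{nv_n}\int\phi_x\,dW,$$
where $\phi_x(y)=k_x(y_j)\sqrt{f(y_j)}-k_x(y)\sqrt{f(x)}$ on $J_j$, and $\phi_x=0$ on $J_0$. We have
$$\|\phi_x\|_{L^2}\le C\sqrt h\,(b/h+h),\qquad \|\phi_x-\phi_{x'}\|_{L^2}\le Cn|x-x'|.$$
Dudley's entropy bound gives $\sup_x|\int\phi_x\,dW|\prec\sqrt h\,(b/h+h)$. The choice $\epsilon_0=\min(c,c_1)/2$ now proves (4.3). □

### 4.5 Proof of Theorem 3.5

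Put $P_I=\mathrm P(X_1\in I)$ and $\nu_n=\|\sigma/\hat\sigma-1\|+\|\Delta/\hat\sigma\|$. Then
$$\mathbb I_i|\hat\varepsilon_i-\varepsilon_i|\le\nu_n(1+|\varepsilon_i|),\qquad \nu_n\prec r_n+n^{-\alpha/2},\tag{4.8}$$
where the second bound follows from Lemma 4.3 and $h^2=o(r_n)$.

Replacing $\hat\varepsilon_i$ by $\varepsilon_i$ in $\hat v$ therefore costs $O_P(\nu_n)$. By Lemma 4.1, $\hat P-P_I$ and $n^{-1}\sum_i(\mathbb I_i-P_I)\xi_i^2$ are $O_P(n^{-\delta})$. Consequently,
$$|\hat v-v_n|+\|\hat f-f\|=O_P(n^{-\delta}).\tag{4.9}$$

Let $\Theta_n=n^\alpha\sqrt{f/(\kappa v_n)}\,D_n$, which is independent of $G_n$. By (2.2), $\|G_n(\cdot/h)\|=O_P(a_n)$. Theorem 3.3, (4.9) and $nh^5\log n\to0$ give
$$a_n\big\|T_n-G_n(\cdot/h)-t_n\Theta_n/a_n\big\|=o_P(1+t_n).\tag{4.10}$$
Thus $\mathcal M_n=H_n(t_n\Theta_n)+o_P(1+t_n)$, where
$$H_n(g)=a_n\big(\|G_n(\cdot/h)+g/a_n\|-a_n\big).$$

**Lemma 4.4.** *Let $g_n\to g$ in $C(I)$ be deterministic. Then $H_n(g_n)\xrightarrow d\Gamma+\Psi(g)$. If $t_n\to\infty$, then $H_n(t_ng_n)/t_n\xrightarrow P\|g\|$ and $\Psi(t_ng_n)/t_n\to\|g\|$.*

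*Proof.* Both $H_n$ and $\Psi$ are 1-Lipschitz for the supremum norm. We may therefore take $g_n=g$. For the first claim we may also assume that $g$ has constant values $g_l$ on finitely many intervals $I_l$.

Remove a piece of length $2h$ from each $I_l$. On these pieces $\sup|G_n(\cdot/h)|=O_P(1)$, so they do not affect the limit. On the remaining intervals the processes are independent. By (2.2) and the choice of $a_n$,
$$\mathrm P(H_n(g)\le y)\to\prod_l\exp\Big(-\frac{|I_l|}{2|I|}\big(e^{-y+g_l}+e^{-y-g_l}\big)\Big)=\exp\big(-e^{\Psi(g)-y}\big).$$

For the second claim, $H_n(t_ng)\le H_n(0)+t_n\|g\|$. By symmetry, we may assume that $g\ge\|g\|-\epsilon$ on some interval $I'$. Then
$$H_n(t_ng)\ge a_n\Big(\sup_{x\in I'}G_n(x/h)-a_n\Big)+t_n(\|g\|-\epsilon),$$
and the first term is $O_P(1)$ by (2.2). The claim for $\Psi$ follows in the same way, by restricting its integral to $I'$. □

If $t_n\to0$, then $t_n\|\Theta_n\|=O_P(t_n+a_n\sqrt{h\log n})=o_P(1)$ by (2.1). This gives the first part of the theorem.

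Under (L), $\Theta_n\xrightarrow d\Theta$ in $C(I)$. Take almost surely convergent versions, independent of the Gaussian processes, and apply Lemma 4.4 conditionally. This gives the other two parts. □

### 4.6 Proof of Theorem 3.7

*Step 1: estimation of $q$.* We have $\big||\hat e_i|-\sigma(X_i)|\varepsilon_i|\big|\le|\Delta(X_i)|$. Lemma 4.1, (4.8) and the ergodic theorem give
$$\frac1n\sum_iz(X_i)|\hat e_i|\xrightarrow P\mathrm E|\varepsilon_1|\,\mathrm E[z(X_1)\sigma(X_1)],\qquad \frac1{n\hat P}\sum_i\mathbb I_i|\hat\varepsilon_i|\xrightarrow P\mathrm E|\varepsilon_1|.$$
Hence $\|\hat\ell-\ell\|+\|\hat q-q\|=o_P(1)$.

*Step 2: estimation of the blocks.* Since $m^\alpha\le\min(r_n^{-1/3},n^{\alpha/3})$, we have $\nu_n=o_P(m^{-\alpha})$. By (4.8),
$$\mathrm{Av}_k|\langle\mathbb I(\hat\varepsilon^2-\varepsilon^2)\rangle_k|=O_P(\nu_n),\qquad \mathrm{Av}_k\langle\mathbb I(\hat\varepsilon-\varepsilon)\rangle_k^2=O_P(\nu_n^2).$$
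Lemma 4.1, with $m$ in place of $n$, gives
$$\mathrm E\langle(\mathbb I-P_I)\xi\rangle_k^2\le C(m^{-2\alpha-\theta}+m^{-1})\log m,\qquad \mathrm E\langle(\mathbb I-P_I)\varepsilon\rangle_k^2\le Cm^{-\alpha-\theta}.$$
Combine these bounds with (2.1), $\hat P\to P_I$ and the Cauchy–Schwarz inequality. We get
$$\mathrm{Av}_k|\hat V_{m,k}-V_{m,k}|=o_P(m^{-\alpha})+O_P\big(\sqrt{(\log m)/m}\big).\tag{4.11}$$
The same holds for $m'$. By (D3), the exponent in $\hat\tau$ is positive and bounded for large $n$.

*Step 3: the case $\alpha=1/2$.* By (2.1) and (4.11), $\mathrm{Av}_k|\hat V_{m,k}|\prec m^{-1/2}$. Thus $\hat s_m\prec m^{-1/2}$, while $\hat s_{m'}\ge(m')^{-1/2}$. It follows that
$$\hat\tau\prec(m/n)^{1/2},\qquad \mathrm{Av}_k\,a_n\|\hat g_k\|\prec\sqrt h.$$
The last average is therefore $o_P(1)$. So $\hat F$ and $\hat F_x$ converge uniformly, in probability, to the Gumbel and standard normal distribution functions. Since $t_n\to0$, these are the limit laws of $\mathcal M_n$ and $T_n(x)$. This proves the result for $\alpha=1/2$.

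*Step 4: the empirical law of the blocks under* (L). Let $\psi$ be a bounded Lipschitz function on $\mathbb R^2$, or the function $|\cdot|^{1/2}$. The variables $\psi(m^\alpha V_{m,k})$ are bounded in $L^2$ by (2.1). Group the blocks into runs of a fixed length $L$. By stationarity,
$$\mathrm E\big|\mathrm{Av}_k\psi(m^\alpha V_{m,k})-\mathrm E\psi(V)\big|\le\mathrm E\Big|\frac1L\sum_{k\le L}\psi(m^\alpha V_{m,k})-\mathrm E\psi(V)\Big|+\frac{CLm}n.$$
By (L) and uniform integrability, the right-hand side converges to the corresponding expectation for the limiting sequence. That expectation tends to zero as $L\to\infty$, by ergodicity.

Since $|\psi(y)-\psi(y')|\le C|y-y'|^{1/2}$, (4.11) now yields
$$\mathrm{Av}_k\,\psi(m^\alpha\hat V_{m,k})\xrightarrow P\mathrm E\psi(V),\tag{4.12}$$
and likewise for $m'$. In particular, $m^\alpha\hat s_m$ and $(m')^\alpha\hat s_{m'}$ have the same finite positive limit. As the exponent in $\hat\tau$ is bounded,
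$$\hat\tau=(m/n)^\alpha(1+o_P(1)).$$
Together with Step 1, (4.9) and (4.12), this shows that the empirical law of the functions $a_n\hat g_k/t_n$ converges weakly in $C(I)$, in probability, to the law of $\Theta$.

*Step 5: conclusion under* (L). The law of $\Theta(x)$ has no atoms. The same is true of $\|\Theta\|=\max(\sup\Theta,\sup(-\Theta))$. Indeed, for fixed $V''$ the two suprema are strictly monotone in $V'$, so their maximum takes each value at most twice.

It suffices to argue along subsequences with $t_n\to t\in[0,\infty]$. Given the data, $\hat F$ is the distribution function of $\Gamma+\Psi(a_n\hat g_k)$, where $k$ is uniform and independent of $\Gamma$.

- If $t<\infty$, Step 4 shows that this law converges in probability to the law of $\Gamma+\Psi(t\Theta)$.
- If $t=\infty$, Step 4 and Lemma 4.4 show that, after division by $t_n$, it converges in probability to the law of $\|\Theta\|$.

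These limits are continuous and agree with those of Theorem 3.5. By Pólya's theorem the distribution functions converge uniformly. Hence $\hat F(\mathcal M_n)$ is asymptotically uniform.

The same argument applies to $\hat F_x(T_n(x))$, along subsequences on which $t_n/a_n$ converges in $[0,\infty]$. By (4.10) and Step 4, the common limit is the independent sum $\mathcal N(0,1)+\lambda\Theta(x)$ if $t_n/a_n\to\lambda<\infty$. Otherwise it is $\Theta(x)$, after division by $t_n/a_n$.

Finally, $\hat F$ is continuous and strictly increasing, so the coverage event is $\{\hat F(\mathcal M_n)\le1-\gamma\}$. □

## Appendix

### Assumptions (P) and (P+)

*Independent predictors.* Here $f_i=f$. It is enough that $f\in C^2(J)$ and that the stated moments are finite.

*Linear predictors.* Let $X_i=\mu+\sum_{k\ge0}b_k\zeta_{i-k}$, with $b_0=1$ and $b_k=O(k^{-(1+\theta)/2})$ for some $\theta\in(0,1)$. Let the $\zeta_i$ be i.i.d. and centered, with a finite fourth moment and a density having three bounded derivatives. Let $\sigma$ be Lipschitz.

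Replacing $\zeta_0$ by an independent copy changes $f_k$, and each $g(X_k)$ in (P+), by $O(|b_k|)$ in $L^2$. Orthogonal martingale projections then bound the lag $k$ covariances by $C\sum_j|b_jb_{j+k}|=O(k^{-\theta})$. Thus (P+) holds.

*EGARCH predictors.* Let $X_i=Z_i\varphi(U_i)$ as in condition (P2) of KW. Thus $(U_i)$ is a standard Gaussian sequence with polynomially decaying covariances, $U_i$ is $\mathcal X_{i-1}$-measurable, and $Z_i$ is independent of $\mathcal X_{i-1}$. Suppose that $Z_i$ has a density and that $\varphi(U_i)\ne0$ almost surely. Then
$$f_i(y)=|\varphi(U_i)|^{-1}f_Z(y/\varphi(U_i)).$$
Assume the moments in (P+) and $\mathrm E\|f_1\|_{\mathbb H}^2<\infty$. The latter is a version of condition (J2) of KW with two derivatives added. It holds, for example, if $\varphi=\exp$ and $f_Z$ has two bounded derivatives.

All the sequences required to decorrelate are functions of $U_i$. Mehler's formula bounds their covariances by $C|\mathrm EU_0U_k|$, so (P+) holds.

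### Assumptions (E) and (L)

*Linear errors.* Let $\varepsilon_i=\sum_{k\ge0}c_k\eta_{i-k}$ have unit variance, with $c_k\sim C_0k^{-(1+\alpha_\varepsilon)/2}$, $C_0\ne0$ and $\alpha_\varepsilon\in(0,1)$. The $\eta_i$ are i.i.d. and centered, with a finite fourth moment and fourth cumulant $\kappa_4$. Then
$$\mathrm E\xi_0\xi_k=2(\mathrm E\varepsilon_0\varepsilon_k)^2+\kappa_4\sum_jc_j^2c_{j+k}^2\sim Ck^{-2\alpha_\varepsilon},\qquad C>0.$$
Hence (E) holds with $\alpha=\min(\alpha_\varepsilon,1/2)$.

Let $\alpha_\varepsilon<1/2$. The diagonal part $\sum_kc_k^2(\eta_{i-k}^2-\mathrm E\eta_1^2)$ of $\xi_i$ has summable covariances and is negligible. Apply the joint noncentral limit theorem for polynomial forms (Bai and Taqqu (2013)). It shows that $m^{\alpha/2}\langle\varepsilon\rangle_k$ and $m^\alpha\langle\xi\rangle_k$ converge, jointly in finitely many $k$, to single and double Wiener–Itô integrals with respect to one white noise. Up to nonzero constants, their kernels are
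$$\int_{k-1}^k\psi_s(y)\,ds\quad\text{and}\quad\int_{k-1}^k\psi_s(y)\psi_s(y')\,ds,\qquad \psi_s(y)=(s-y)_+^{-(1+\alpha)/2}.$$
The limiting sequence is a factor of the unit shift of white noise, so it is ergodic.

It remains to exclude atoms; take $k=1$. Choose a nonzero linear combination $e$ of $1_{(0,1/2)}$ and $1_{(1/2,1)}$ that is orthogonal to the first kernel. Then $\int_0^1(\int\psi_se)^2ds>0$. Given the white noise on the orthogonal complement of $e$, the variable $V''$ is fixed, while $V'$ is a polynomial of exact degree two in a Gaussian variable. This proves (L).

*Stochastic volatility errors.* Let $\varepsilon_i=\tilde Z_i\tilde\varphi(\tilde U_i)$. The $\tilde Z_i$ are i.i.d. and standardized, with a finite fourth moment. The standard Gaussian sequence $(\tilde U_i)$ is independent of them, and $\mathrm E\tilde U_0\tilde U_k\sim Ck^{-2\alpha}$ with $C>0$ and $\alpha<1/2$. Assume that
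$$\mathrm E\tilde\varphi^2(\tilde U_1)=1,\qquad \mathrm E\tilde\varphi^4(\tilde U_1)<\infty,\qquad \mathrm E[\tilde U_1\tilde\varphi^2(\tilde U_1)]\ne0.$$
Each of the sequences $(\varepsilon_i)$ and $((\tilde Z_i^2-1)\tilde\varphi^2(\tilde U_i))$ is serially uncorrelated. Mehler's formula gives (E). The Hermite rank one limit theorem of Taqqu (1975) gives (L), with second coordinates zero and first coordinates forming a fractional Gaussian noise.
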